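\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\AC}{\mathrm{AC}}
\newcommand{\NC}{\mathrm{NC}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\pow}{pow}

\title{A Saddle-Point Proof, with a Correction, of the Synthesis Theorem for Adversarially Robust LQG Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

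\begin{abstract}
Lee, Zhang, Hassani, and Matni study output feedback control against stochastic noise and a causal adversary with an energy budget. Their synthesis theorem states that, when certain coupled Riccati equations are solvable, a bisection over one parameter finds the optimal controller. We prove this by verifying a saddle point. Completing squares gives the upper bound, and replaying the worst-case perturbation against a competing controller gives the lower bound. No dynamic programming, reduction to auxiliary control problems, or strong duality is needed. Optimality holds among all causal controllers for Gaussian noise, and among stabilizing linear time-invariant controllers for general i.i.d.\ noise of finite variance. When the adversary does not enter the measurement directly, our equations are the original ones. When it does, the original equations lack a term: we give a counterexample, and prove the theorem with that term restored. The same calculation gives a short proof of a stronger form of the accompanying upper bound on the nominal cost of robust state feedback.
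\end{abstract}

\section{Introduction}

A controller tuned to stochastic noise can be fragile, while one tuned to the worst case can perform poorly in ordinary operation. Adversarially robust control \citep{lee2022,lee2023} lies between the two designs. The plant is driven both by noise and by an adversary who watches the noise unfold and has a fixed amount of energy to spend.

The main synthesis result for this problem is Theorem~2.1 of \citet{lee2023}, which identifies the optimal output feedback controller and its cost. Its proof first solves a penalized state feedback game by dynamic programming. It then reduces output feedback to output estimation, reduces that to full control, and solves the last problem by a second dynamic program. Finally, it restores the budget through strong duality, which produces a random multiplier that must be exchanged with an expectation.

These stages derive the controller, but the theorem already assumes a solution of the equations that define it. It is therefore enough to check that this controller and one particular perturbation are best responses to each other. We carry out that check.

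\subsection{Contributions}

We give a self-contained proof of the synthesis theorem (Theorem~\ref{thm:main}), assuming, as the original does, that the coupled equations are solvable and that the bisection interval brackets the budget. The proof is built on one quadratic identity. Summing it bounds the cost of the proposed controller from above, and differentiating it bounds the cost of a competitor from below. Competitors may be arbitrary causal maps if the noise is Gaussian, and are stabilizing linear time-invariant (LTI) systems otherwise. Comparing the two bounds at different penalties shows that the adversary's power is monotone and continuous, which justifies the bisection and gives an explicit error bound.

The original statement needs a correction when the adversary enters the measurement directly ($D_{21}\neq0$). The input can then be correlated with the current process noise, and a cross term discarded by \citet{lee2023} has nonzero mean. Proposition~\ref{prop:counter} shows that the uncorrected statement is false in general. We keep the cross term, which changes nothing when $D_{21}=0$.

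As a by-product, Theorem~\ref{thm:gap} strengthens their state feedback upper bound (their Theorem~3.1) without Riccati perturbation theory. We do not treat their tradeoff lower bounds or their bounds for state prediction.

\subsection{Related Work}

The problem, the controller, and the bisection are due to \citet{lee2023}, whose arXiv version of May 2023 we follow. The state feedback case appeared in \citet{lee2022}. The closest earlier work is the continuous-time theory of \citet{dzb1989,dzgb1994}. The idea of fixing the worst-case disturbance and recognizing a Kalman filter comes from there, and is also used by \citet{lee2023}. The latter fix the adversary's \emph{feedback law}. We fix its \emph{signal}, whose energy does not depend on the competing controller, and this is what removes the need for duality.

The completion of squares is standard in $\calH_\infty$ control \citep{dgkf1989,iglesias1991}, and a version of our identity \eqref{eq:square} appears in Appendix~A.2 of \citet{lee2023}. Matching a penalty to a budget is the sufficiency principle of \citet{everett1963}. Bounding a game between a linear controller and a Gaussian adversary is the method of \citet{taskesen2023,taskesen2025} in distributionally robust control, and \citet{nylof2026} extend it to temporally correlated noise on a finite horizon. Those papers constrain the law of the noise, whereas here a causal perturbation is constrained on every sample path. Lemma~\ref{lem:lower} is in the spirit of pathwise optimality results for linear regulators, such as \citet{ghosh1992}.

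\medskip\noindent\textbf{Notation:} We write $|v|$ for the Euclidean norm, $|v|_P^2=v^\top Pv$, and $\|A\|$ for the spectral norm. For a signal $s$, we set $\|s\|_T^2=\sum_{t=0}^{T-1}|s_t|^2$ and $\pow(s)=\lim_T T^{-1}\Ex\|s\|_T^2$. A superscript $+$ advances time by one step. A matrix is stable if its spectral radius is below one.

\section{Adversarially Robust Linear-Quadratic Control}\label{sec:main}

Consider the plant
\begin{equation}\label{eq:plant}
x^+=Ax+B_0w+B_1\delta+B_2u,\qquad y=C_2x+D_{20}w+D_{21}\delta,\qquad z=\bmat{Q^{1/2}x\\R^{1/2}u}.
\end{equation}
The $w_t$ are i.i.d.\ with mean zero and covariance $I$, and $x_0$ is square integrable and independent of them. A causal controller chooses $u_t$ as a measurable function of $y_{0:t}$. A causal adversary chooses $\delta_t$ as a measurable function of $(x_0,w_{0:t})$. For a budget $\varepsilon>0$, the adversarial cost is
\[
\AC(K)=\limsup_{T\to\infty}\frac1T\sup\Big\{\Ex\|z\|_T^2:\ \delta\text{ causal},\ \|\delta\|_T^2\le T\varepsilon\text{ almost surely}\Big\}.
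\]
We keep the standing assumption of \citet{lee2023}.

\begin{assumption}\label{as:sys}
The pair $(A,B_2)$ is stabilizable, and $(A,C_2)$ and $(A,Q^{1/2})$ are detectable. Moreover $Q\succeq0$, $R\succ0$, $B_0B_0^\top\succ0$, $D_{20}D_{20}^\top\succ0$, and $B_0D_{20}^\top=0$.
\end{assumption}

We call a level $\gamma>0$ \emph{admissible} if the following three conditions hold. The controller is defined along the way.

\medskip\noindent\textbf{Condition 1.} With $\Psi=\bmat{B_1&B_2}^\top P\bmat{B_1&B_2}+\diag(-\gamma^2I,R)$, the Riccati equation
\[
P=Q+A^\top PA-\bmat{E\\F}^\top\Psi\bmat{E\\F},\qquad \bmat{E\\F}=-\Psi^{-1}\bmat{B_1&B_2}^\top PA,
\]
has a solution $P\succeq0$ with $B_1^\top PB_1\prec\gamma^2I$. As usual, we mean the stabilizing solution, so that $A+B_1E+B_2F$ is stable. Put
\[
\Delta=(\gamma^2I-B_1^\top PB_1)^{-1}B_1^\top PB_0,\qquad M=P+PB_1(\gamma^2I-B_1^\top PB_1)^{-1}B_1^\top P.
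\]

\noindent\textbf{Condition 2.} We have $\Psi=\hat T^\top\diag(-I,I)\hat T$ for a nonsingular $\hat T=\bmat{\hat T_{11}&0\\\hat T_{21}&\hat T_{22}}$, partitioned like $(\delta,u)$.

\medskip
Introduce the variables
\[
r=\hat T_{11}(\delta-Ex-\Delta w),\qquad \nu=\hat T_{22}(u-Fx)+\hat T_{21}\hat T_{11}^{-1}r,
\]
and let $\hat A=A+B_1E$ and $\hat C_2=C_2+D_{21}E$. Given gains $L$ and $N$, the controller $K_\gamma$ is
\begin{equation}\label{eq:K}
\eta=y-\hat C_2\hat x,\qquad u=F\hat x+\hat T_{22}^{-1}N\eta,\qquad \hat x^+=\hat A\hat x+B_2u-L\eta,\qquad \hat x_0=0.
\end{equation}
With $e=x-\hat x$, substitution into \eqref{eq:plant} shows that $\eta$, $e^+$, and $\nu$ depend only on $(e,w,r)$:
\begin{equation}\label{eq:error}
\begin{aligned}
\eta&=\hat C_2e+(D_{20}+D_{21}\Delta)w+D_{21}\hat T_{11}^{-1}r,\\
e^+&=\hat Ae+(B_0+B_1\Delta)w+B_1\hat T_{11}^{-1}r+L\eta,\\
\nu&=-\hat T_{22}Fe+\hat T_{21}\hat T_{11}^{-1}r+N\eta.
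\end{aligned}
\end{equation}

\noindent\textbf{Condition 3.} There are $L$, $N$, $Y\succ0$, and $\Sigma\succ0$ for which the quadratic form
\begin{equation}\label{eq:q}
q(e,w,r)=|\nu|^2-|r|^2+|e^+|_Y^2+2(N\eta)^\top Sw,\qquad S=\hat T_{22}^{-\top}B_2^\top MB_0,
\end{equation}
has the properties below. In (b) and (c), $e\sim\calN(0,\Sigma)$ and $w\sim\calN(0,I)$ are independent.
\begin{enumerate}
\item[(a)] The Hessian of $q$ in $r$ is $-2\Phi\prec0$, and $\max_rq(e,0,r)=|e|_Y^2$ for all $e$. We write $r=\Theta_ee+\Theta_ww$ for the maximizer of $q(e,w,\cdot)$.
\item[(b)] At this maximizer, $e^+=A_ee+B_ew$ has covariance $\Sigma$, and $A_e$ is stable.
\item[(c)] With $Y$ and $\Sigma$ held fixed, $(L,N)$ minimizes $\Ex\max_rq(e,w,r)$ over the gains with $\Phi\succ0$.
\end{enumerate}
If a level has several solutions, we fix any one of them.

\begin{remark}\label{rem:source}
With the last term of \eqref{eq:q} deleted, (a)--(c) are the Riccati equation, Lyapunov equation, and minimization in equation (16) of \citet{lee2023}, and \eqref{eq:K} is their controller with the sign of its state reversed. They do not list stability of $A_e$, but it is automatic once the closed-loop Riccati solution used in their theorem exists (Appendix~\ref{ap:upper}).

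If $D_{21}=0$, the last term of \eqref{eq:q} does not involve $r$ and vanishes at $w=0$. It also has mean zero for every $N$, because $SD_{20}^\top=0$. \emph{The two sets of conditions are then identical.}
\end{remark}

To describe the optimal cost, write the closed loop under $K_\gamma$ as $X^+=A_{cl}X+B_{0,cl}w+B_{1,cl}\delta$ and $z=C_{cl}X+D_{0,cl}w+D_{1,cl}\delta$. Let $\calP$ be the stabilizing solution of its bounded real Riccati equation\footnote{We correct evident misprints in \citet{lee2023}: some transposes, a sign in the generalized Riccati equation, and the omission of $D_{1,cl}^\top D_{1,cl}$ from that equation and from their Algorithm~3.}
\begin{equation}\label{eq:clric}
\begin{gathered}
\calP=C_{cl}^\top C_{cl}+A_{cl}^\top\calP A_{cl}+\Gamma_x^\top\Phi_{cl}^{-1}\Gamma_x,\qquad
\Phi_{cl}=\gamma^2I-D_{1,cl}^\top D_{1,cl}-B_{1,cl}^\top\calP B_{1,cl}\succ0,\\
\Gamma_x=D_{1,cl}^\top C_{cl}+B_{1,cl}^\top\calP A_{cl},\qquad
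\Gamma_w=D_{1,cl}^\top D_{0,cl}+B_{1,cl}^\top\calP B_{0,cl}.
\end{gathered}
\end{equation}
The \emph{worst-case adversary} is $\delta=\Phi_{cl}^{-1}(\Gamma_xX+\Gamma_ww)$. Its power $p(\gamma)=\pow(\delta)$ is the quantity called \texttt{AdvPower} by \citet{lee2023}. Set
\[
J_\gamma=D_{0,cl}^\top D_{0,cl}+B_{0,cl}^\top\calP B_{0,cl}+\Gamma_w^\top\Phi_{cl}^{-1}\Gamma_w,\qquad c(\gamma)=\tr J_\gamma+\gamma^2p(\gamma).
\]
Assumption~\ref{as:sys} is in force in the next three lemmas. The first is the adversary's half of the saddle point, and follows by completing squares.

\begin{lemma}\label{lem:upper}
Let $\gamma$ be admissible. Then $K_\gamma$ internally stabilizes the plant, and $\calP=\diag(P,Y)$ in the coordinates $X=(x,e)$. The worst-case adversary produces $\pow(z)=c(\gamma)$. For every budget $\varepsilon$,
\[
\AC(K_\gamma)\le\tr J_\gamma+\gamma^2\varepsilon.
\]
\end{lemma}

For the controller's half, we mark with bars the \emph{reference trajectory}, on which $K_\gamma$ plays against its worst-case adversary. The signal $\bar\delta_t$ is a linear function of $(\bar x_0,w_{0:t})$, so it can be replayed against any other controller.

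\begin{lemma}\label{lem:lower}
Let $\gamma$ be admissible, let $w$ be Gaussian, and let $\bar x_0$ be independent of $w$ and have a density. Drive the plant by $w$, $\bar\delta$, and any causal controller, starting from $x_0=\bar x_0+d$ with $d$ deterministic. Then for every $\theta>0$,
\[
\Prob\big(\|z\|_T^2\le(c(\gamma)-\theta)T\big)\longrightarrow0\qquad\text{as }T\to\infty.
\]
\end{lemma}

Condition 3(c) says that the errors of $K_\gamma$ are orthogonal to the innovations $\bar\eta$. A competitor can depart from $K_\gamma$ only by a function of those innovations, so it gains nothing to first order. Since the cost is convex in the input once $\bar\delta$ is fixed, this suffices. Stating the lemma in probability lets us discard the rare paths on which $\bar\delta$ overspends.

Playing the controller of one level against the perturbation of another gives the last ingredient.

\begin{lemma}\label{lem:power}
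If every $\gamma\ge\gamma_{LB}$ is admissible, then $p$ is nonincreasing and continuous on $[\gamma_{LB},\infty)$. Moreover, $c(\gamma')\le\tr J_\gamma+\gamma^2p(\gamma')$ for all $\gamma,\gamma'\ge\gamma_{LB}$.
\end{lemma}

The algorithm \texttt{AdvControl} of \citet{lee2023} starts from the interval $[\gamma_{LB},\gamma_{UB}]$. It evaluates $p$ at the midpoint $\gamma$, keeps the lower half if $p(\gamma)<\varepsilon$, and keeps the upper half otherwise. Once the interval is shorter than $\mathtt{tol}$, it returns $K_\gamma$ for the last midpoint.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:sys} holds, every $\gamma\ge\gamma_{LB}$ is admissible, and $p(\gamma_{LB})>\varepsilon>p(\gamma_{UB})$. Let $\AC_\star$ be the infimum of $\AC$ over all causal controllers if $w$ is Gaussian, and over internally stabilizing finite-dimensional LTI controllers otherwise.
\begin{enumerate}
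\item There is a $\gamma_\star\in(\gamma_{LB},\gamma_{UB})$ with $p(\gamma_\star)=\varepsilon$. For every such level,
\[
\AC(K_{\gamma_\star})=\AC_\star=\tr J_{\gamma_\star}+\gamma_\star^2\varepsilon.
\]
\item For $0<\mathtt{tol}\le\gamma_{UB}-\gamma_{LB}$, the level $\gamma$ returned by \textnormal{\texttt{AdvControl}} is within $\mathtt{tol}$ of such a $\gamma_\star$, and
\[
\AC_\star\le\AC(K_\gamma)\le\tr J_\gamma+\gamma^2\varepsilon\le\AC_\star+2\gamma_{UB}\,p(\gamma_{LB})\,\mathtt{tol}.
\]
\end{enumerate}
\end{theorem}

The proofs are in Appendix~\ref{ap:main}. By Remark~\ref{rem:source}, Theorem~\ref{thm:main} contains Theorem~2.1 of \citet{lee2023} when $D_{21}=0$. For general $D_{21}$ we prove the corrected statement only, because the original one is false.

\begin{proposition}\label{prop:counter}
Delete the last term of \eqref{eq:q}, and consider the scalar plant
\[
x^+=ax+w^{(1)}+\delta+u,\qquad y=w^{(2)}+\delta,\qquad Q=R=1,
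\]
with Gaussian noise. There are $a$, $\varepsilon$, $\gamma_{LB}$, $\gamma_{UB}$, and solutions of the resulting conditions for which all hypotheses of Theorem~\ref{thm:main} hold, yet a stabilizing static controller $K$ has $\AC(K)<\inf_{\gamma\ge\gamma_{LB}}\AC(K_\gamma)$.
\end{proposition}

In this example the adversary pushes in the direction of $w^{(1)}_t$, and so leaks information about $w^{(1)}_t$ into $y_t$. The uncorrected equations ignore the immediate benefit of acting on it. Their derivation, in Appendix~A.2 of \citet{lee2023}, treats $u_t$ as independent of $w_t$.

\section{Performance-Robustness Tradeoff Bound: State Feedback}\label{sec:gap}

Suppose now that the state is measured exactly, with $B_0=\sigma_wI$, $B_1=I$, and $B_2=B\in\mathbb R^{n_x\times n_u}$. Write $F_\gamma$ and $M_\gamma$ for the matrices $F$ and $M$ of Condition~1. Let $P_\star$ and $F_\star$ be the LQR Riccati solution and gain, and let $\gamma_\infty$ be the infimum of the $\calH_\infty$ norm from $\delta$ to $z$ over stabilizing state feedback. The nominal cost $\NC(F)$ is $\pow(z)$ under $u=Fx$ and $\delta=0$.

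\begin{theorem}\label{thm:gap}
Let $(A,B)$ be stabilizable, $(A,Q^{1/2})$ detectable, and $R\succ0$. If $\gamma>\gamma_\infty$ satisfies Condition~1, then $A+BF_\gamma$ is stable and
\begin{equation}\label{eq:sandwich}
P_\star\preceq M_\gamma\preceq\frac{\gamma^2}{\gamma^2-\gamma_\infty^2}P_\star.
\end{equation}
Consequently, with $W_\gamma=\sum_{t\ge0}(A+BF_\gamma)^t((A+BF_\gamma)^t)^\top$,
\[
\NC(F_\gamma)-\NC(F_\star)\le\sigma_w^2n_u\Big(\frac{\gamma_\infty^2}{\gamma^2-\gamma_\infty^2}\Big)^2\,
\frac{\|W_\gamma\|\,\|B\|^2\,\|P_\star\|^2\,\|A+BF_\star\|^2}{\sigma_{\min}(R+B^\top P_\star B)}.
\]
\end{theorem}

The proof is by superposition: the LQR controller handles the initial state, and an $\calH_\infty$ controller handles the perturbation. The bound implies Theorem~3.1 of \citet{lee2023}, with its absolute constant equal to $2$ (Appendix~\ref{ap:gap}). It needs neither controllability, nor their further lower bound on $\gamma$, nor the perturbation estimates of \citet{mania2019}. Inequality \eqref{eq:sandwich} is related to the concavity in $\gamma^{-2}$ of the inverse continuous-time Riccati solution \citep{scherer1990}.

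\section{Conclusion}

Once the coupled Riccati equations have a solution, optimality of the adversarially robust controller reduces to a completion of squares and an orthogonality relation. The direct calculation also supplies the term that the equations need when the adversary reaches the sensor. Like the original theorem, ours assumes that these equations are solvable and does not characterize when they are.

\appendix

\section{Proofs from Section~\ref{sec:main}: Controller Synthesis}\label{ap:main}

We use the law of large numbers in the following form. If $s$ is an output of a stable linear system driven by $w$, with a square-integrable initial state, then
\begin{equation}\label{eq:lln}
T^{-1}\|s\|_T^2\to\pow(s)\quad\text{in }L^1.
\end{equation}
This is Birkhoff's ergodic theorem for the stationary solution, from which $s$ differs by a geometrically decaying transient. The limit depends only on the system and the covariance of $w$.

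\subsection{Proof of Lemma~\ref{lem:upper}: The Adversary's Best Response}\label{ap:upper}

\textit{Proof:} For all $(x,w,\delta,u)$,
\begin{equation}\label{eq:square}
|z|^2-\gamma^2|\delta|^2+|x^+|_P^2-|x|_P^2=|\nu|^2-|r|^2+2(Ax+B_2u)^\top MB_0w+|B_0w|_M^2.
\end{equation}
Indeed, for $w=0$, Condition~1 makes the left side the quadratic form of $\Psi$ at $(\delta-Ex,u-Fx)$, which is $|\nu|^2-|r|^2$ by Condition~2. For general $w$, substitute $\delta=\delta'+\Delta w$ and expand, using $P(B_0+B_1\Delta)=MB_0$ and $B_1^\top MB_0=\gamma^2\Delta$. The second relation cancels the products of $\delta'$ with $w$.

Now use the controller $K_\gamma$, and put
\[
V=|x|_P^2+|e|_Y^2,\qquad s=\Phi^{1/2}(r-\Theta_ee-\Theta_ww).
\]
After adding $|e^+|_Y^2-|e|_Y^2$ to both sides, the right side of \eqref{eq:square} becomes
\[
q(e,w,r)-|e|_Y^2+2(Ax+B_2F\hat x)^\top MB_0w+|B_0w|_M^2.
\]
By Condition~3(a), this is $-|s|^2$ plus a quadratic form in $(X,w)$ that vanishes at $w=0$. Hence there are matrices $\Lambda$ and $J=J^\top$ with
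\begin{equation}\label{eq:dissip}
|z|^2-\gamma^2|\delta|^2+V^+-V=-|s|^2+2X^\top\Lambda w+w^\top Jw.
\end{equation}
Maximize both sides over $\delta$ and compare coefficients. This shows that $\diag(P,Y)$ solves \eqref{eq:clric}, that $J=J_\gamma$ for this solution, and that the associated adversary is $s=0$. With $(w,s)$ regarded as inputs, \eqref{eq:K} and \eqref{eq:error} give the state matrix
\[
\mathcal A=\bmat{A+B_1E+B_2F&*\\0&A_e}.
\]
It is stable, so $\diag(P,Y)$ is the stabilizing solution.

If $w=0$ and $\delta=0$, then \eqref{eq:dissip} gives $\sum_t|s_t|^2\le V_0$. Stability of $\mathcal A$ then gives $X_t\to0$, so $K_\gamma$ is internally stabilizing. Finally, $X_t$ is independent of $w_t$ for any causal square-integrable $\delta$, so summing \eqref{eq:dissip} yields
\begin{equation}\label{eq:sum}
\Ex\|z\|_T^2=T\tr J_\gamma+\gamma^2\Ex\|\delta\|_T^2-\Ex\|s\|_T^2+\Ex V_0-\Ex V_T.
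\end{equation}
Taking $s=0$ gives $\pow(z)=c(\gamma)$. Dropping the two nonpositive terms gives the bound on $\AC(K_\gamma)$. \hfill$\blacksquare$

\medskip
We can now justify the claim about $A_e$ in Remark~\ref{rem:source}. The derivation of \eqref{eq:dissip} did not use its stability, and $\Sigma\succeq A_e\Sigma A_e^\top$ with $\Sigma\succ0$ shows that $\mathcal A$ has spectral radius at most one. Suppose that \eqref{eq:clric} has a stabilizing solution, with state matrix $\mathcal A_s$. Subtracting the two Riccati equations shows that the difference $Z$ of the solutions obeys $Z=\mathcal A_s^\top Z\mathcal A$. Iterating gives $Z=0$, so $\mathcal A=\mathcal A_s$ is stable.

\subsection{Proof of Lemma~\ref{lem:lower}: The Controller's Best Response}

\textit{Proof:} Every law with a density is absolutely continuous with respect to $\calN(0,\Sigma)$, and absolute continuity preserves convergence of probabilities to zero. We may therefore take $\bar x_0=\bar e_0\sim\calN(0,\Sigma)$. By Condition~3(b), $(\bar e_t,w_t)$ is then a stationary Gaussian sequence with geometrically decaying covariances. Let $\calY_t=\sigma(\bar\eta_{0:t})$.

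\emph{Orthogonality.} Differentiate the objective of Condition~3(c) in $L$ and $N$. Since $\partial q/\partial r=0$ at the maximizer, we may hold $r$, and hence $\eta$, fixed. As $Y\succ0$, we obtain
\[
\Ex\big[\bar e_{t+1}\bar\eta_t^\top\big]=0,\qquad \Ex\big[(\bar\nu_t+Sw_t)\bar\eta_t^\top\big]=0.
\]
Both $\bar e_{t+1}$ and $\bar\nu_t+Sw_t$ are linear in $(\bar e_t,w_t)$, so by induction they are also uncorrelated with $\bar\eta_{0:t-1}$. Being jointly Gaussian with the innovations, they are independent of $\calY_t$.

\emph{First variation.} Mark with tildes the differences between the competitor's signals and the reference signals. Because $w$ and $\bar\delta$ are shared,
\[
\tilde x^+=A\tilde x+B_2\tilde u,\qquad\tilde x_0=d,\qquad y=\bar y+C_2\tilde x.
\]
By \eqref{eq:K}, $\bar y_t$ and $\bar u_t$ are $\calY_t$-measurable. By induction, so is $h_t=(\tilde x_{t+1},\tilde u_t)$. Differentiating \eqref{eq:square} at the reference point in the direction $(\tilde x_t,0,0,\tilde u_t)$ gives
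\begin{equation}\label{eq:var}
\bar z_t^\top\tilde z_t+\bar x_{t+1}^\top P\tilde x_{t+1}-\bar x_t^\top P\tilde x_t=\alpha_t^\top\tilde x_t+\beta_t^\top\tilde u_t.
\end{equation}
Here $\beta_t=\hat T_{22}^\top(\bar\nu_t+Sw_t)$, while $\alpha_t$ is linear in $(\bar\nu_t,\bar r_t,w_t)$ and hence in $(\bar e_t,w_t)$. Thus $g_t=(\alpha_{t+1},\beta_t)$ is independent of $\calY_t$. With $b_t=P\bar x_t+\alpha_t$, which has bounded second moments, summing \eqref{eq:var} gives
\begin{equation}\label{eq:cross}
\sum_{t<T}\bar z_t^\top\tilde z_t=\sum_{t<T}g_t^\top h_t+b_0^\top d-b_T^\top\tilde x_T.
\end{equation}
By detectability, some $A+HQ^{1/2}$ is stable. Writing $\tilde x^+=(A+HQ^{1/2})\tilde x+\bmat{-H&B_2R^{-1/2}}\tilde z$ shows that
\begin{equation}\label{eq:detect}
\|h\|_T^2\le C\big(|d|^2+\|\tilde z\|_T^2\big)
\end{equation}
for a constant $C$ independent of $T$.

\emph{The variation is negligible.} Write $c=c(\gamma)$. By \eqref{eq:lln} and Lemma~\ref{lem:upper}, it suffices to show that
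\[
\Omega_T=\Big\{\|z\|_T^2\le(c-\theta)T,\quad \big|\|\bar z\|_T^2-cT\big|\le\theta T/2\Big\}
\]
has probability tending to zero. On $\Omega_T$ we have $\|\tilde z\|_T^2\le4cT$, so \eqref{eq:detect} gives $\|h\|_T^2\le mT$ for a constant $m$. Set $h_t^\circ=h_t\mathbf 1\{\|h\|_{t+1}^2\le mT\}$. This is $\calY_t$-measurable, satisfies $\|h^\circ\|_T^2\le mT$ everywhere, and equals $h_t$ on $\Omega_T$ for $t<T$.

For $k\le t$, split $g_k$ into its conditional mean given $\calY_t$ and a Gaussian residual. The residual and $g_t$ are jointly independent of $\calY_t$, and $g_t$ is centered, so $\Ex[g_tg_k^\top\mid\calY_t]=\Ex[g_tg_k^\top]$. Therefore
\[
\Ex\Big(\sum_{t<T}g_t^\top h_t^\circ\Big)^2=\Ex\sum_{k,t<T}h_t^{\circ\top}\,\Ex[g_tg_k^\top]\,h_k^\circ\le2mT\sum_{j\ge0}\big\|\Ex[g_jg_0^\top]\big\|=O(T).
\]
On $\Omega_T$, convexity gives $2\sum_{t<T}\bar z_t^\top\tilde z_t\le\|z\|_T^2-\|\bar z\|_T^2\le-\theta T/2$. By \eqref{eq:cross}, on that event
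\[
\frac{\theta T}{4}\le\Big|\sum_{t<T}g_t^\top h_t^\circ\Big|+|b_0||d|+|b_T|\sqrt{mT}.
\]
The right side has expectation $O(\sqrt T)$, so Markov's inequality gives $\Prob(\Omega_T)\to0$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:power}: Monotonicity and Continuity of the Power}

\textit{Proof:} The claims involve only second moments, so take $w$ Gaussian. Write $p=p(\gamma)$ and $p'=p(\gamma')$, and run $K_\gamma$ against the reference perturbation of level $\gamma'$. Lemma~\ref{lem:lower} at level $\gamma'$ and \eqref{eq:sum} at level $\gamma$ give
\[
c(\gamma')\le\pow(z)=\tr J_\gamma+\gamma^2p'-\pow(s).
\]
In this loop, $\delta$ is an output of the system with stable state matrix $\mathcal A$ and inputs $(w,s)$. It has power $p'$, while the response to $w$ alone has power $p$. The triangle inequality and the finite gain from $s$ to $\delta$ give $\pow(s)\ge\kappa_\gamma(\sqrt{p'}-\sqrt p)^2$, where $\kappa_\gamma>0$ does not depend on $\gamma'$. Hence
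\[
\tr J_{\gamma'}+\gamma'^2p'\le\tr J_\gamma+\gamma^2p'-\kappa_\gamma(\sqrt{p'}-\sqrt p)^2,
\]
which includes the claimed inequality. Adding the same bound with the levels exchanged gives
\[
\kappa_\gamma(\sqrt{p'}-\sqrt p)^2\le(\gamma^2-\gamma'^2)(p'-p).
\]
So the power is nonincreasing, and is bounded by $p(\gamma_{LB})$. The right side then tends to zero as $\gamma'\to\gamma$, which proves continuity. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}: The Hard-Constrained Problem}

\textit{Proof:} By Lemma~\ref{lem:power}, some $\gamma_\star\in(\gamma_{LB},\gamma_{UB})$ has $p(\gamma_\star)=\varepsilon$. Fix any such level and put $c=c(\gamma_\star)$. Lemma~\ref{lem:upper} gives $\AC(K_{\gamma_\star})\le c$. For part 1 it remains to show that $\AC(K)\ge c$ for every competitor $K$.

Consider the following causal adversary on horizon $T$. It plays $\delta_0=0$, and at time $1$ starts a simulated reference trajectory from the state $B_0w_0$. It then plays $\bar\delta_t$ until doing so would exceed the budget $T\varepsilon$, and plays zero from then on. Fix $\theta\in(0,1)$ and let $n=\lfloor(1-\theta)T\rfloor$. By \eqref{eq:lln}, $T^{-1}\sum_{t=1}^n|\bar\delta_t|^2\to(1-\theta)\varepsilon$ in $L^1$. So the adversary stops by time $n$ with probability $o(1)$, and the part of $\bar\delta$ that it omits up to time $n$ has expected energy $o(T)$.

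Suppose that $w$ is Gaussian. We have $x_1=B_0w_0+d$ with $d=Ax_0+B_2u_0$, and both $d$ and $y_0$ are functions of $(x_0,D_{20}w_0)$. By Assumption~\ref{as:sys}, $B_0w_0$ has a density and is independent of this pair. Condition on the pair, apply Lemma~\ref{lem:lower} from time $1$, and integrate by bounded convergence. With probability tending to one, the adversary has not stopped by time $n$ and $\sum_{t=1}^n|z_t|^2>(c-\theta)n$. Thus $\AC(K)\ge(1-\theta)(c-\theta)$.

Suppose instead that $w$ is general and $K$ is a stabilizing LTI controller. Its cost $\pow(z)$ against $\bar\delta$ is the same as under Gaussian noise, and so is at least $c$ by Lemma~\ref{lem:lower}. The gain from $\delta$ to $z$ is finite, so up to time $n$ stopping changes $z$ by a signal of expected energy $o(T)$. Thus $\AC(K)\ge(1-\theta)c$. In both cases, letting $\theta\to0$ proves part 1.

The bisection keeps $p\ge\varepsilon$ at the left endpoint and $p<\varepsilon$ at the right endpoint. Its last interval therefore contains some $\gamma_\star$, and has the returned $\gamma$ as an endpoint. Lemma~\ref{lem:power} gives $c(\gamma)\le\tr J_{\gamma_\star}+\gamma_\star^2p(\gamma)$, which rearranges to
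\[
\tr J_\gamma+\gamma^2\varepsilon-\AC_\star\le(\gamma_\star^2-\gamma^2)(p(\gamma)-\varepsilon)\le2\gamma_{UB}\,p(\gamma_{LB})\,\mathtt{tol}.
\]
Together with Lemma~\ref{lem:upper}, this proves part 2. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:counter}: The Cross Term Is Needed}

\textit{Proof:} Assumption~\ref{as:sys} holds for $|a|<1$. Put $\mu=1/\gamma$. Near $(a,\mu)=(0,0)$, Conditions 1 and 2 hold with $P$ near $1$ and
\begin{gather*}
P=1+\frac{a^2P}{1+(1-\mu^2)P},\qquad F=\frac{-aP}{1+(1-\mu^2)P},\qquad E=-\mu^2F,\qquad \Delta=\frac{\mu^2P}{1-\mu^2P}\bmat{1&0},\\
\hat T_{22}=\sqrt{1+P},\qquad\hat T_{21}=\frac{P}{\sqrt{1+P}},\qquad\hat T_{11}^{-1}=\mu\Big(1-\frac{\mu^2P}{1+P}\Big)^{-1/2}.
\end{gather*}
All of these extend smoothly through $\mu=0$. With the last term of $q$ deleted and $r$ at its maximizer, consider the equations
\[
Y=\max_rq(1,0,r),\qquad\Sigma=\Ex(e^+)^2,\qquad\Ex[e^+\eta]=0,\qquad\Ex[\nu\eta]=0.
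\]
At $(a,\mu)=(0,0)$ they read $Y=0$, $\Sigma=1+L^2$, $L=0$, $N=0$, and have an invertible Jacobian. The implicit function theorem gives a locally unique smooth solution on a small box $|a|\le a_0$, $|\mu|\le\mu_0<1$. On this box $\Phi$ and $\Sigma$ are near $1$, and $A_e$ is near $0$.

At $a=0$, the choice $Y=N=0$ gives $r=\nu=0$ and solves the first and last equations, while the other two determine $L$ and $\Sigma$. By uniqueness, $N=0$ there. For $a\neq0$ we have $F\ne0$, and
\[
Y\ge q(1,0,0)=F^2(\hat T_{22}+\mu^2N)^2+Y(\hat A+L\hat C_2)^2
\]
forces $Y>0$, since $|\hat A+L\hat C_2|<1$. The objective in Condition~3(c) is then an average of maxima of convex functions of $(L,N)$, so its stationary point is a minimizer. Hence the uncorrected conditions hold for $0<|a|\le a_0$ and all $\gamma\ge\gamma_{LB}:=1/\mu_0$.

As $a\to0$, the quantities $E$, $F$, and $N$ tend to zero uniformly in $\gamma\ge\gamma_{LB}$. The closed loop under $K_\gamma$ therefore converges in $\calH_\infty$ norm, uniformly in $\gamma$, to the loop with $a=0$ and $u=0$. There the worst-case adversary is $\delta=w^{(1)}/(\gamma^2-1)$. A stabilizing Riccati solution depends continuously on its data, so $p(\gamma)\to(\gamma^2-1)^{-2}$. Fix $\gamma_{UB}>\gamma_{LB}$, and fix $\varepsilon$ strictly between the two limiting powers. All hypotheses now hold for small $a\neq0$.

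At $a=0$, the controller $u=0$ has $\AC\ge(1+\sqrt\varepsilon)^2$, as one sees by playing $\delta=\sqrt\varepsilon\,w^{(1)}$ until the budget runs out. The controller $u=-ky$, with $0<k<1$, gives $x^+=w^{(1)}-kw^{(2)}+(1-k)\delta$. By the triangle inequality its cost is at most
\[
\big(\sqrt{1+k^2}+(1-k)\sqrt\varepsilon\big)^2+k^2(1+\sqrt\varepsilon)^2=(1+\sqrt\varepsilon)^2-2k\sqrt\varepsilon(1+\sqrt\varepsilon)+O(k^2).
\]
Fix $k$ small enough that this is below $(1+\sqrt\varepsilon)^2$. For stable loops, the triangle inequality also shows that $\sqrt{\AC}$ is Lipschitz in the $\calH_\infty$ norm of the map $(w,\delta)\mapsto z$. The strict gap therefore persists for small $a\neq0$, uniformly in $\gamma$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:gap}: State Feedback Upper Bound}\label{ap:gap}

\textit{Proof:} We use \eqref{eq:square} with $w=0$. Its right side is then the quadratic form of $\Psi$ at $(\delta-Ex,u-F_\gamma x)$, so only Condition~1 is needed. For $\delta=0$ and $u=F_\gamma x$, this form equals $x^\top E^\top(P-\gamma^2I)Ex\le0$, so $\|z\|_{\ell^2}^2\le|x_0|_P^2$. Detectability makes $A+BF_\gamma$ stable, as in \eqref{eq:detect}. LQR optimality then gives $P_\star\preceq P\preceq M_\gamma$.

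For the upper bound, fix $\xi$ and set $\bar\delta_{-1}=(\gamma^2I-P)^{-1}P\xi$ and $\bar x_0=\xi+\bar\delta_{-1}$. For $t\ge0$, use $\bar\delta=E\bar x$ and $\bar u=F_\gamma\bar x$. Let $\omega^2=\sum_{t\ge-1}|\bar\delta_t|^2$. Summing \eqref{eq:square} gives
\[
|\xi|_{M_\gamma}^2=|\bar x_0|_P^2-\gamma^2|\bar\delta_{-1}|^2=\|\bar z\|_{\ell^2}^2-\gamma^2\omega^2.
\]
Along this trajectory the right side of \eqref{eq:var} vanishes. Every square-summable trajectory with the same initial state and perturbation therefore has $\sum_t\bar z_t^\top\tilde z_t=0$, and so $\|z\|_{\ell^2}\ge\|\bar z\|_{\ell^2}$.

Choose a stabilizing state feedback with $\calH_\infty$ norm at most $\gamma_0\in(\gamma_\infty,\gamma)$. Add its response from rest to $(\bar\delta_t)_{t\ge-1}$ to the unperturbed LQR trajectory from $\xi$. The sum is such a trajectory, so
\[
|\xi|_{M_\gamma}^2\le\big(|\xi|_{P_\star}+\gamma_0\omega\big)^2-\gamma^2\omega^2\le\frac{\gamma^2}{\gamma^2-\gamma_0^2}|\xi|_{P_\star}^2.
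\]
Letting $\gamma_0\downarrow\gamma_\infty$ proves \eqref{eq:sandwich}.

Put $H_\star=R+B^\top P_\star B$ and $H_\gamma=R+B^\top M_\gamma B\succeq H_\star$. Eliminating $E$ from Condition~1 gives $RF_\gamma=-B^\top M_\gamma(A+BF_\gamma)$. Likewise $RF_\star=-B^\top P_\star(A+BF_\star)$. Subtracting,
\[
F_\gamma-F_\star=-H_\gamma^{-1}Z,\qquad Z=B^\top(M_\gamma-P_\star)(A+BF_\star).
\]
Stationary expectations in the identity $|z|^2+|Ax+Bu|_{P_\star}^2-|x|_{P_\star}^2=|u-F_\star x|_{H_\star}^2$ give the usual cost difference formula \citep{fazel2018}:
\[
\NC(F_\gamma)-\NC(F_\star)=\sigma_w^2\tr\big(W_\gamma Z^\top H_\gamma^{-1}H_\star H_\gamma^{-1}Z\big)\le\frac{\sigma_w^2n_u\|W_\gamma\|\,\|Z\|^2}{\sigma_{\min}(H_\star)}.
\]
Bounding $\|M_\gamma-P_\star\|$ by \eqref{eq:sandwich} completes the proof. \hfill$\blacksquare$

\medskip
To recover Theorem~3.1 of \citet{lee2023}, fix $\ell\ge1$. Let $\zeta=\max\{\|A\|,\|B\|\}$, and let $\lambda$ be the least eigenvalue of $\sum_{t=0}^\ell A^tBB^\top(A^t)^\top$. Apart from its absolute constant, their bound is ours multiplied by $\ell^5(1+\lambda^{-1/2})^2\zeta^2$ and by further factors that are each at least one. If $\zeta\ge1$, this multiplier is at least one. If $\zeta<1$, then $\lambda\le(\ell+1)\zeta^2$, so it is at least $\ell^5/(\ell+1)\ge1/2$. Their bound therefore holds with constant $2$.

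\end{document}
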